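# Sequential diversity maximization: The exact price of a fixed ranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential diversity is the expected sum of pairwise distances among the items that a user accepts before leaving. Its theory concerns fixed rankings. A feed can do more, since it sees which items were accepted or skipped and chooses the next item accordingly.

We determine how much this feedback is worth when every item has its own probabilities of being accepted and of ending the session. Suppose that the probability of staying *after an acceptance* is the same for all items. Then, in every metric, some fixed ranking obtains half the diversity of the best adaptive feed. The factor $2$ is tight, and $2+\epsilon$ is achievable in polynomial time. Without this assumption, the worst-case factor is exactly $3e$ for metrics and exactly $2e$ for distances of negative type, and one $O(n^2\log n)$ algorithm attains both. For arbitrary pairwise weights, the factor equals the total sensitivity of the weights, a parameter from coreset theory, up to a factor of $e$.

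## KEYWORDS

Diversification, ranking algorithms, adaptivity gaps, click models

## 1 INTRODUCTION

A diverse list helps only to the extent that the user consumes it. Sequential diversity [1, 20] builds this fact into the objective. The user scans a ranking, may leave at any item, and the ranking is scored by the expected diversity of what was consumed. When diversity is the sum of pairwise distances, finding the best ranking is the MaxSSD problem.

In that model the user either accepts an item or leaves. A user who is still present has accepted everything, so there is no feedback to use. Real users also skip items, and they sometimes leave because an item satisfied them. A feed can then wait for an acceptance and follow it with items far from the accepted one. Richer user models and faster algorithms are both left open in [1]. Such models first raise a basic question: *how much diversity is lost by committing to a ranking at all?*

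The ratio between the best feed and the best ranking is called the *adaptivity gap*. The standard constant bounds on such gaps rely on diminishing returns. Sum diversity has increasing returns, since each accepted item makes all later items more valuable. For general pairwise weights the gap is in fact unbounded.

We show that geometry makes the gap constant, and we find the constants. They depend on the *retention* of an item, which is the probability that the user stays after accepting it. In MaxSSD every item has retention $1$.

| Worst-case adaptivity gap | Uniform retention | Non-uniform retention |
|---|---|---|
| Metrics | $2$ | $3e$ |
| Negative type | $2$ | $2e$ |

Our contributions are the following.

- For uniform retention and otherwise arbitrary probabilities, we bound the gap by $2$ and compute a ranking within $2+\epsilon$ of the best feed (Theorem 1).
- For non-uniform retention and any nonnegative weights $d$, we give a sorting-based algorithm within $e\,\kappa(d)$ of the best feed. Here $\kappa(d)$ is the total sensitivity of $d$ (Theorem 2).
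- We show that every entry of the table is tight, and that each $d$ has worst-case gap at least $\kappa(d)$ (Theorem 3).

Proofs of the auxiliary lemmas are in the Appendix.

## 2 RELATED WORK

**Diversity maximization.** Selecting $k$ points of maximum total distance has a $2$-approximation in metrics [5, 12, 14]. This is optimal under a planted-clique hypothesis [2]. Distances of negative type admit an approximation scheme [7].

The closest works to ours are [1] and that of Wang, Tu and Gionis [20]. The latter obtains ratio $2$ for MaxSSD with equal continuation probabilities. For unequal probabilities in $[a,b]$, the ratios in both works deteriorate as $a\to0$ or $b\to1$. Neither allows skipping or compares with adaptive policies. Coppolillo et al. [9] study an interactive model empirically.

**Adaptivity gaps.** Dean et al. [10] studied the gap for stochastic knapsack. For stochastic probing of monotone submodular functions, Gupta et al. [13] proved a gap of at most $3$, and Bradac et al. [6] proved that it is exactly $2$. Tang and Yuan [18] consider adaptive submodular objectives with continuation probabilities. These results do not apply to sum diversity, and we know of no earlier bound on its adaptivity gap.

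**Tools.** The sorting rule for additive rewards is known from sponsored search [3, 15]. Total sensitivity was introduced by Langberg and Schulman [16], and bounds like Lemma 8 are standard in that literature [16, 19]. We also use Ptolemy's inequality for square roots of metrics [11], and the pooling of adjacent violators [4], also known as ironing [17].

## 3 PRELIMINARIES

### 3.1 Notation and problem setting

Let $U=\{1,\dots,n\}$ be the items. Let $d:U\times U\to\mathbb R_{\ge0}$ be symmetric, zero on the diagonal, and not identically zero. We call $d$ a *metric* if it satisfies the triangle inequality. It has *negative type* if $d(i,j)=\|x_i-x_j\|^2$ for some Euclidean vectors $x_i$. Euclidean, Hamming, Jaccard and cosine distances have negative type [7].

When the user examines item $i$, they may accept it and they may continue. We write

$$q_i=\Pr(\text{accept}),\qquad p_i=\Pr(\text{continue}),\qquad r_i=\Pr(\text{accept and continue}).$$

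The two decisions may be arbitrarily correlated. Outcomes of different items are independent. Retention is *uniform* if $r_i=\gamma q_i$ for a common $\gamma$.

MaxSSD is the case $q_i=r_i=p_i$. The setting also contains the dynamic Bayesian network click model [8]. There, attractiveness $q_i$, satisfaction $s_i$ and perseverance $p$ give $r_i=pq_i(1-s_i)$ and $p_i=p(1-q_is_i)$.

### 3.2 Problem definition

A *policy* shows distinct items one at a time, until the user leaves or the items run out. Each choice may depend on all earlier outcomes. A *ranking* $A=(\pi(t))_{t=1}^n$ is a policy whose order is fixed in advance.

**Definition 1 (Sequential sum diversity).** *The value $\mathcal S_+(\Pi)$ of a policy $\Pi$ is the expected sum of $d(i,j)$ over unordered pairs of accepted items.*

**Definition 2 (Adaptivity gap).** *Let $\mathrm{OPT}_{\rm ad}$ and $\mathrm{OPT}_{\rm rk}$ be the largest values of a policy and of a ranking. The adaptivity gap is $\mathrm{OPT}_{\rm ad}/\mathrm{OPT}_{\rm rk}$.*

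### 3.3 Reformulation

Independence gives the value of a ranking directly.

**Lemma 1.** *For every ranking $A$,*

$$\mathcal S_+(A)=\sum_{s<t}r_{\pi(s)}\,q_{\pi(t)}\,d(\pi(s),\pi(t))\prod_{u<t,\ u\ne s}p_{\pi(u)}.\tag{3.1}$$

## 4 REDUCTION TO ADDITIVE RANKING

We first bound all policies by a deterministic quantity. For $R\subseteq U$ and rewards $v\ge0$, let

$$\mathcal L_R(v)=\max_{\pi\text{ an ordering of }R}\ \sum_t v_{\pi(t)}\prod_{u<t}p_{\pi(u)}.$$

**Lemma 2.** *The maximum is attained by sorting by nonincreasing $v_i/(1-p_i)$, with the items having $p_i=1$ first [3, 15]. Every policy on $R$ satisfies $\sum_i v_i\Pr(i\text{ is examined})\le\math�cal L_R(v)$.*

Let $h_R(i)=\mathcal L_R\big((q_jd(i,j))_j\big)$. This is the expected distance collected by a continuation tailored to item $i$. Define $V(\emptyset)=0$ and

$$V(R)=\max_{i\in R}\big\{r_i\,h_{R\setminus i}(i)+p_i\,V(R\setminus i)\big\}.\tag{4.1}$$

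**Lemma 3.** *It holds that $\mathrm{OPT}_{\rm ad}\le V(U)\le B$, where $B=\mathcal L_U\big((r_ih_U(i))_i\big)$.*

Both bounds give every item its own continuation. Our task is to serve all items with one.

## 5 UNIFORM RETENTION

**Theorem 1.** *Let $d$ be a metric or have negative type, and let retention be uniform. Then*

$$\mathrm{OPT}_{\rm ad}\le2\,\mathrm{OPT}_{\rm rk}.$$

*For every fixed $\epsilon>0$, a randomized polynomial-time algorithm returns a ranking $A$ with $\mathrm{OPT}_{\rm ad}\le(2+\epsilon)\,\mathbb E[\mathcal S_+(A)]$.*

Expressions (3.1) and (4.1) are proportional to $\gamma$. In this section we therefore set $r_i=q_i$ and read them as formulas in $p$ and $q$.

Each formula is a sum, or a maximum of sums, of at most $\binom n2$ terms. A term is $q_iq_jd(i,j)$ times at most $n$ continuation probabilities. Moving every $p_i$ by at most $\epsilon/n^3$ thus changes either formula by at most $\epsilon\max_{i,j}q_iq_jd(i,j)\le\epsilon V(U)$. We use such a move to ensure that $p_i$ and $1-p_i$ are at least $\epsilon/(2n^3)$, and that $\ln p_i$ is rational. Put

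$$\ell_i=\ln(1/p_i),\qquad a_i=\frac{q_i}{1-p_i}.$$

### 5.1 A concave lower bound on diversity

For $\nu\in\mathbb R^n_{\ge0}$, let $D(\nu)=\sum_{i<j}\nu_i\nu_jd(i,j)$. We split the mass of each item among its possible partners and define

$$F(\nu)=\max\Big\{\sum_{i<j}\sqrt{m_{ij}\,m_{ji}\,d(i,j)}\ :\ m\ge0,\ \ \sum_jm_{ij}\le\nu_i\text{ for all }i\Big\}.$$

Write $\mathbf e_i$ for the $i$-th unit vector.

**Lemma 4.** *The function $F$ is continuous, concave, nondecreasing and positively homogeneous. It satisfies $F(\alpha\mathbf e_i+\beta\mathbf e_j)^2\ge\alpha\beta\,d(i,j)$ and $F(\nu)^2\le D(\nu)$.*

### 5.2 The fractional-schedule algorithm

We view item $i$ as a divisible task of length $\ell_i$ that yields mass at rate $a_i$. The user leaves at an exponential time of mean $1$.

**Definition 3 (Schedule).** *A schedule is a nondecreasing Lipschitz map $X:[0,\infty)\to\prod_i[0,\ell_i]$ with $\sum_iX_i(t)\le t$. Its masses are $\nu_i(t)=a_iX_i(t)$, and its value is*

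$$\int_0^\infty e^{-t}F(\nu(t))^2\,dt.$$

*The supremum of this value is denoted by $\mathcal W$.*

**Algorithm 1: Fractional schedule**

1. Compute a schedule $X$ of value at least $(1-\epsilon)\mathcal W$.
2. Draw independent keys $k_i\in[0,\infty]$ with $\Pr(k_i\le t)=(1-e^{-X_i(t)})/(1-p_i)$ for finite $t$.
3. Return the items in order of increasing key.

The proof of Theorem 1 uses three further lemmas.

**Lemma 5.** *For every schedule, Steps 2 and 3 give a ranking whose expected value is at least the value of the schedule.*

**Lemma 6.** *It holds that $\mathcal W\ge V(U)/2$.*

**Lemma 7.** *For fixed $\epsilon$, Step 1 takes polynomial time.*

Lemma 6 is the main technical step. An optimal schedule is not designed for any particular earlier acceptance. We show that it is nevertheless good for all of them. Adding initial mass $s$ at any item $z$ raises the optimum on $R$ by at least $s\,h_R(z)/2$, up to a vanishing error. The optimum therefore follows recursion (4.1) with half the gains.

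*Proof of Theorem 1.* On the perturbed instance, Lemmas 5 and 6 give $\mathrm{OPT}_{\rm rk}\ge\mathcal W\ge V(U)/2$. Letting the perturbation tend to zero gives $\mathrm{OPT}_{\rm rk}\ge V(U)/2$ on the original instance. Lemma 3 then bounds the gap. For fixed $\epsilon$, Algorithm 1 obtains $(1/2-O(\epsilon))V(U)$ in expectation, and it runs in polynomial time by Lemma 7. ∎

## 6 NON-UNIFORM RETENTION

Now some items may be useful only as the last acceptance of a session. A ranking must decide both when to show these items and which of them to show. The first decision costs a factor $e$. The second costs the following factor.

**Definition 4 (Total sensitivity [16]).** *For weights $\xi\in\mathbb R^n_{\ge0}$, and with the convention $0/0=0$, let*

$$\mathrm{sen}_i(\xi)=\max_j\frac{\xi_i\,d(i,j)}{\sum_k\xi_k\,d(k,j)},\qquad\kappa(d)=\sup_\xi\sum_i\mathrm{sen}_i(\xi).$$

Weights on two points at positive distance show that $\kappa(d)\ge2$. Duplicating points does not change $\kappa(d)$.

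**Lemma 8.** *Every metric has $\kappa(d)\le3$. Every distance of negative type has $\kappa(d)=2$.*

To choose the top of the ranking we use the function

$$M(z)=\sum_iz_i\,r_i\,h_U(i)\prod_{k\ne i}\big(1-(1-p_k)z_k\big),\qquad z\in[0,1]^n.$$

It is affine in each coordinate.

**Algorithm 2: Head and tail**

1. Compute every $h_U(i)$ and an ordering that attains $B$. Let $y_i$ be the probability that this ordering reaches $i$.
2. Set $z_i=y_i/(1+(1-p_i)y_i)$. Round the coordinates to $0$ or $1$, one at a time, without decreasing $M$. Let $H=\{i:z_i=1\}$.
3. For $i\in H$, set $\xi_i=r_i\prod_{k\in H\setminus i}p_k$. For $j\notin H$, set $v_j=q_j\sum_{i\in H}\xi_id(i,j)$.
4. List $H$ in any order, followed by an ordering that attains $\mathcal L_{U\setminus H}(v)$. Return the better of this ranking and the one with $H$ reversed.

**Theorem 2.** *For every $d$ and all probabilities, Algorithm 2 uses $O(n^2\log n)$ arithmetic operations and returns a ranking $A$ with*

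$$\mathrm{OPT}_{\rm ad}\le e\,\kappa(d)\,\mathcal S_+(A).$$

*In particular, the gap is at most $3e$ for metrics and at most $2e$ for negative type.*

The two factors come from the next two lemmas.

**Lemma 9.** *It holds that $\sum_{i\in H}\xi_ih_U(i)\ge B/e$.*

**Lemma 10.** *It holds that $\sum_{i\in H}\xi_ih_U(i)\le\kappa(d)\,\mathcal S_+(A)$.*

*Proof of Theorem 2.* Lemmas 3, 9 and 10 give the bound, and Lemma 8 gives the special cases. By Lemma 2, the algorithm sorts $n+2$ times. Evaluating $M$ takes $O(n)$ operations, and evaluating (3.1) takes $O(n^2)$. ∎

## 7 MATCHING LOWER BOUNDS

**Theorem 3.** *The following statements hold.*

*(a) With retention $1$, the gap approaches $2$, even if the items occupy only two points.*

*(b) In the click model of [8], the gap approaches $3e$ for metrics. It approaches $2e$ for each of the Hamming, cosine and Jaccard distances.*

*(c) Fix any $d$. Over instances whose items are located at points of $d$, the supremum of the gap lies in $[\kappa(d),\,e\,\kappa(d)]$.*

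*Proof.* (a) Put $N$ items at each of two points at distance $1$. Let $p_i=p$ and $q_i=r_i=\delta$. A prefix of length $t$ has total distance at most $\lfloor t^2/4\rfloor$. Summation by parts in (3.1) gives

$$\mathrm{OPT}_{\rm rk}\le\delta^2\sum_{t\ge2}p^{t-2}\lfloor t/2\rfloor=\frac{\delta^2}{(1+p)(1-p)^2}.$$

A policy can show items at the first point until one is accepted, and then switch to the second point. It obtains at least $\delta^2\sum_{t=0}^{N-1}(p-\delta)^t\sum_{t=0}^{N-1}p^t$. As $\delta\to0$ and then $N\to\infty$, the ratio of these bounds tends to $1+p$. Finally let $p\to1$.

(b) Take points $x_1,\dots,x_N,y_1,\dots,y_N$ with $d(x_i,y_i)=\lambda\ge1$ and $d(x_i,y_j)\le1$ for $i\ne j$. Each $x_i$ is accepted with probability $\delta$, and independently the user continues with probability $p$. Each $y_i$ is always accepted and ends the session. This is an instance of the model of [8]. Write $r=p\delta$.

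A ranking that shows $t$ of the $x_i$ before its first $y_j$ has value at most

$$rp^{t-1}(t-1+\lambda)+O(\delta^2)\le r\Big(\lambda+\frac1{e(1-p)}\Big)+O(\delta^2)$$

if $t\ge1$, and value zero otherwise. A policy can show the $x_i$ until one is accepted, and then show the matching $y_i$. It obtains $\lambda r\sum_{t=0}^{N-1}(p-r)^t$. Taking the same three limits gives ratio $e\lambda$.

For $\lambda=3$, use the shortest-path metric of $K_{N,N}$ with a perfect matching removed. For $\lambda=2$, let the $x_i$ be the rows of a Hadamard matrix and let $y_i=-x_i$, with cosine or rescaled Hamming distance. For Jaccard distance, view these vectors as sets and add many common elements to all of them. After rescaling, $\lambda\to2$.

(c) The upper bound is Theorem 2. For the lower bound, fix $\xi$ and let $\bar d(j)=\sum_k\xi_kd(k,j)$. At each point $i$, put an item with $p=1$ and $q=r=\delta\xi_i$. At each point $j$ with $\bar d(j)>0$, also put a *final* item with $p=r=0$ and $q=c/\bar d(j)$, for a small constant $c>0$.

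A ranking reaches only one final item, so its value is at most $c\delta+O(\delta^2)$. A policy can show non-final items until one is accepted, and then show the best final item for it. It obtains $c\delta\sum_i\mathrm{sen}_i(\xi)-O(\delta^2)$. Let $\delta\to0$. ∎

If $d$ is the indicator of a perfect matching, then $\kappa(d)=n$. Some assumption on $d$ is therefore necessary for a constant gap.

## 8 CONCLUSION

We have determined the worst-case value of feedback for sequential sum diversity, for metrics and for negative type. A fixed ranking loses a factor $2$ under uniform retention. The larger factors $3e$ and $2e$ arise only when some acceptances end the session more often than others.

Our results assume known probabilities and independent outcomes. They do not cover learning a user's preferences during the session, or fatigue that depends on the position. For Euclidean distance with non-uniform retention, the construction in Theorem 3(b) has $\lambda=\sqrt2$. The exact gap in that case remains open between $\sqrt2\,e$ and $2e$.

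## A OMITTED PROOFS FROM SECTION 4

*Proof of Lemma 2.* For adjacent items, placing $i$ before $j$ is at least as good as the reverse when $v_i(1-p_j)\ge v_j(1-p_i)$. This gives the sorting rule.

For the second claim, use induction on $|R|$. A policy that starts with $i$ obtains at most $v_i+p_i\mathcal L_{R\setminus i}(v)\le\mathcal L_R(v)$. ∎

*Proof of Lemma 3.* Use induction on $|R|$, and consider a policy on $R$ that starts with $i$. Pairs containing $i$ contribute only if the user accepts $i$ and continues. By Lemma 2, they contribute at most $r_ih_{R\setminus i}(i)$.

After either continuing outcome, what remains is a policy on $R\setminus i$. The other pairs therefore contribute at most $p_iV(R\setminus i)$. This proves the first inequality. The second follows by unrolling (4.1) and using $h_{R\setminus i}(i)\le h_U(i)$. ∎

## B OMITTED PROOFS FROM SECTION 5

### B.1 The lower bound and the rounding

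*Proof of Lemma 4.* Concavity follows from concavity of the geometric mean. For continuity, write $m_{ij}=\nu_i\lambda_{ij}$, so that $\lambda$ ranges over a fixed compact set. The other claims are immediate, except for $F^2\le D$.

We use the inequality

$$\sqrt{d(i,j)d(k,l)}\le\sqrt{d(i,k)d(j,l)}+\sqrt{d(j,k)d(i,l)}.\tag{B.1}$$

For negative type, this is Ptolemy's inequality in Euclidean space. For a metric, let $a=d(i,k)$, $a'=d(j,l)$, $b=d(j,k)$ and $b'=d(i,l)$. By symmetry, assume $a\le a'$ and $b\le b'$. The triangle inequality gives $d(i,j)\le a+b$ and $d(k,l)\le\min(a'+b,\,a+b')$. Hence

$$d(i,j)d(k,l)\le a(a'+b)+b(a+b')\le\big(\sqrt{aa'}+\sqrt{bb'}\big)^2.$$

Now take $\mu=\alpha\mathbf e_i+\beta\mathbf e_j$ and $\mu'=\alpha'\mathbf e_k+\beta'\mathbf e_l$. By AM–GM and (B.1), the cross term of $D(\mu+\mu')$ satisfies

$$\alpha\alpha'd(i,k)+\beta\beta'd(j,l)+\beta\alpha'd(j,k)+\alpha\beta'd(i,l)\ge2\sqrt{D(\mu)D(\mu')}.$$

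For feasible $m$, put $\mu_{ij}=m_{ij}\mathbf e_i+m_{ji}\mathbf e_j$. Then

$$D(\nu)\ge D\Big(\sum_{i<j}\mu_{ij}\Big)\ge\Big(\sum_{i<j}\sqrt{D(\mu_{ij})}\Big)^2.$$

Maximizing over $m$ proves the claim. ∎

*Proof of Lemma 5.* Write $z_i(t)=\Pr(k_i\le t)$. Fix a pair $\{i,j\}$, and condition on its larger key being $t<\infty$. The product in (3.1) has expectation

$$\prod_{k\ne i,j}\big(1-(1-p_k)z_k(t)\big)=\prod_{k\ne i,j}e^{-X_k(t)}\ge e^{-t+X_i(t)+X_j(t)}.$$

Also, $q_ie^{X_i}z_i'=\nu_i'$ and $q_ie^{X_i}z_i=a_i(e^{X_i}-1)\ge\nu_i$. The expected coefficient of $d(i,j)$ is therefore at least

$$q_iq_j\int_0^\infty e^{-t+X_i+X_j}(z_iz_j)'\,dt\ \ge\int_0^\infty e^{-t}(\nu_i\nu_j)'\,dt=\int_0^\infty e^{-t}\nu_i\nu_j\,dt.$$

Sum over all pairs and use $D\ge F^2$. ∎

### B.2 An inequality for sequences

For $p\in[1/2,1)$ and an integer $N\ge0$, define

$$\omega_t=(1-p)p^t\quad(0\le t<N),\qquad\omega_N=p^N.$$

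Thus $\sum_{u\ge t}\omega_u=p^t$. Below, sums with no stated lower limit start at $t=1$.

**Lemma 11.** *Let $0<\eta<1$. For $1\le t\le N$, let $\Phi_t,G_t>0$ and $\sigma_t,H_t\ge0$, and put $\rho_t=G_t\sigma_t/\Phi_t$. Suppose that*

1. *$\sigma_{t+1}\le\Phi_{t+1}-\Phi_t\le\sigma_t$ and $\sigma_1\le\eta\Phi_1$;*
2. *$t\rho_t\le H_t$ and $H_{t+1}\le H_t+\rho_t$;*
3. *$S_T:=\sum_{t\le T}\omega_t\Phi_t^2(1-H_t/G_t)\ge0$ for every $T$.*

*Then $\sum_t\omega_tG_t\ge(1-\eta)^2\sum_t\omega_tH_t$.*

*Proof.* By condition 1, $\sigma_t$ is nonincreasing, $\Phi_t$ is nondecreasing, and $\Phi_t\ge t\sigma_t$. In particular, $\rho_t\le G_t/t$. Define

$$\beta_t=\prod_{u<t}\Big(\frac{\Phi_{u+1}}{\Phi_u+\sigma_u}\Big)^2,\qquad J_t=\frac{\beta_tH_t}{\Phi_t^2},\qquad E_t=\frac{(G_t-H_t)^2}{G_t}.$$

Each fraction in $\beta_t$ lies between $1-(\sigma_u-\sigma_{u+1})/\Phi_1$ and $1$. Hence $(1-\eta)^2\le\beta_t\le1$.

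Fix $t<N$ and let $x=\sigma_t/\Phi_t$. Condition 2 gives $x\le H_t/(tG_t)$ and

$$\frac{\Phi_t^2}{\beta_t}(J_{t+1}-J_t)\le\frac{H_t+xG_t}{(1+x)^2}-H_t\le x(G_t-2H_t)^+\le\frac{E_t}{4t}.\tag{B.2}$$

The last step uses $4H(G-2H)\le(G-H)^2$.

Let $T$ be the first index with $S_T>4T\omega_T\Phi_T^2$, or $N$ if there is none. Since $G_t-H_t=H_t(1-H_t/G_t)+E_t$, summation by parts gives

$$\sum_{t\le T}\omega_t\beta_t(G_t-H_t)=J_TS_T-\sum_{t<T}S_t(J_{t+1}-J_t)+\sum_{t\le T}\omega_t\beta_tE_t\ \ge\ J_TS_T.\tag{B.3}$$

The inequality uses (B.2) and $0\le S_t\le4t\omega_t\Phi_t^2$ for $t<T$. If $T=N$, the lemma follows from the bounds on $\beta_t$.

Suppose that $T<N$. Since $S_T\le T\omega_1\Phi_T^2$, we have $p^{T-1}<1/4$. As $p\ge4^{-(1-p)}$ on $[1/2,1]$, this implies $(1-p)T>1$. Therefore $J_TS_T\ge4\beta_Tp^TH_T$.

Next, $H_{T+1}\le2H_T$. For $t>T$ we have $H_{t+1}-H_t\le G_t/t\le(1-p)G_t$. Thus

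$$\sum_{t>T}\omega_tH_t=p^{T+1}H_{T+1}+\sum_{T<t<N}p^{t+1}(H_{t+1}-H_t)\le2p^TH_T+\sum_{t>T}\omega_tG_t.$$

Together with (B.3), this yields $\sum_t\omega_t\beta_{\min(t,T)}(G_t-H_t)\ge0$. The lemma again follows from the bounds on $\beta_t$. ∎

### B.3 An optimal schedule serves every item

We first smooth $F$ and discretize time.

Fix $0<\eta<1$. Let $\Phi(\nu)=\mathbb E\,F(Z_1\nu_1,\dots,Z_n\nu_n)$, where $Z$ is uniform on $[1,1+\eta]^n$. Then $\Phi$ is concave, nondecreasing and homogeneous, and $F\le\Phi\le(1+\eta)F$. On the open orthant, $F$ is locally Lipschitz and differentiable almost everywhere. Hence $\Phi$ is differentiable there, and it is also positive.

A gradient $g=\nabla\Phi(\nu)$ satisfies $g\ge0$, $\langle g,\nu\rangle=\Phi(\nu)$, and $\langle g,\mu\rangle\ge\Phi(\mu)$ for all $\mu\ge0$. Lemma 4 then gives $\alpha g(i)+\beta g(j)\ge\sqrt{\alpha\beta\,d(i,j)}$ for all $\alpha,\beta>0$. Optimizing over $\alpha/\beta$ yields

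$$d(i,j)\le4\,g(i)\,g(j).\tag{B.4}$$

Choose $\Delta\in(0,\eta]$ such that every $\ell_i/\Delta$ is an integer, every $a_i\Delta\le\eta^2$, and $p:=e^{-\Delta}\ge1/2$. Cut item $i$ into $\ell_i/\Delta$ *pieces*. A piece $y$ of $i$ carries the vector $v_y=a_i\Delta\,\mathbf e_i$.

Let $C$ be a set of $N$ pieces, and let $\nu_0\ge\eta\mathbf 1$. A doubly stochastic matrix $x$ assigns the pieces to slots $1,\dots,N$. Define

$$w_t=\sum_{y\in C}x_{yt}v_y,\qquad\nu_t=\nu_0+w_1+\dots+w_t,\qquad W_C(\nu_0)=\max_x\sum_{t=0}^N\omega_t\Phi(\nu_t)^2.$$

**Lemma 12.** *Fix an item $z$. Give each piece $y$ of item $i$ the reward $c_y=a_i\Delta\,d(z,i)$, and let $K_t$ be the sum of the $t$ largest rewards in $C$. For every $s\ge0$,*

$$W_C(\nu_0+s\mathbf e_z)\ge W_C(\nu_0)+\frac s2(1-\eta)^2\sum_t\omega_tK_t.$$

*Proof.* If all rewards vanish, the claim follows from monotonicity. Otherwise, let $x$ be optimal, and write

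$$\Phi_t=\Phi(\nu_t),\qquad g_t=\nabla\Phi(\nu_t),\qquad\theta_t=4g_t(z).$$

By (B.4), $c_y\le\theta_t\langle g_t,v_y\rangle$ for all $y$ and $t$. In particular, $\theta_t>0$.

Keeping $x$ fixed shows that the lower right derivative of $W_C$ in direction $\mathbf e_z$ is at least $\frac12\sum_t\omega_t\theta_t\Phi_t$. Since $W_C$ is continuous, it suffices to prove, for every $\nu_0\ge\eta\mathbf 1$, that

$$\sum_t\omega_t\theta_t\Phi_t\ge(1-\eta)^2\sum_t\omega_tK_t.\tag{B.5}$$

*Step 1: prices.* By first-order optimality, $x$ solves the linear assignment problem in which piece $y$ earns $\sum_{t\ge\tau}\omega_t\Phi_t\langle g_t,v_y\rangle$ in slot $\tau$. Take optimal dual prices for the slots, shifted so that slot $N$ has price zero. Write the price of slot $\tau$ as $\sum_{t\ge\tau}\omega_t\Phi_t\sigma_t$. This defines the numbers $\sigma_t$, with $\sigma_N=0$. Put

$$\Gamma_y(u,T)=\sum_{t=u}^T\omega_t\Phi_t\big(\langle g_t,v_y\rangle-\sigma_t\big).$$

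If $x_{y\tau}>0$, complementary slackness says that $\tau$ maximizes $\Gamma_y(\cdot,N)$. Also, $\Gamma_y(N,N)\ge0$. Hence

$$\Gamma_y(\tau,T)\ge0\quad\text{for }T\ge\tau,\qquad\Gamma_y(u,\tau-1)\le0\quad\text{for }u<\tau.\tag{B.6}$$

Apply (B.6) to single terms and average over a slot. This gives $\langle g_t,w_t\rangle\ge\sigma_t$ and, for $t<N$, $\sigma_t\ge\langle g_t,w_{t+1}\rangle$. By concavity,

$$\sigma_t\ge\langle g_t,w_{t+1}\rangle\ge\Phi_{t+1}-\Phi_t\ge\langle g_{t+1},w_{t+1}\rangle\ge\sigma_{t+1}.$$

Since $w_1\le\eta\nu_1$, we also have $\sigma_1\le\eta\Phi_1$. This is condition 1 of Lemma 11.

*Step 2: ironing.* Let $b_t=\Phi_t/\theta_t$. Consider the sequence $\theta_t\sigma_t$ with weights $\omega_tb_t$. Start with singleton blocks, and merge two adjacent blocks whenever the later one has a strictly larger weighted mean. Merging preserves the property that every prefix of a block has mean at most that of the block.

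Let $\rho_t$ be the mean of the final block containing $t$. Then $\rho_t$ is nonincreasing. The indices with $\sigma_t=0$ form a final segment and are never merged. Set $\bar\theta_t=\theta_t$ on that segment and $\bar\theta_t=\rho_t/\sigma_t$ elsewhere. Define

$$\bar b_t=\Phi_t/\bar\theta_t,\qquad G_t=\bar\theta_t\Phi_t.$$

Then $\rho_t=G_t\sigma_t/\Phi_t$ and $\bar b_t\rho_t=\Phi_t\sigma_t$. The prefix property becomes

$$\sum_{t\in I}\omega_t(b_t-\bar b_t)\ge0\quad\text{for every prefix }I\text{ of a block},\tag{B.7}$$

with equality for whole blocks.

Convexity of $1/b$ gives $\theta_t\Phi_t=\Phi_t^2/b_t\ge G_t-\bar\theta_t^2(b_t-\bar b_t)$. Within a block, $\bar\theta_t$ is nondecreasing, because $\sigma_t$ is nonincreasing. Summation by parts with (B.7) therefore yields

$$\sum_t\omega_t\theta_t\Phi_t\ge\sum_t\omega_tG_t.\tag{B.8}$$

*Step 3: bounding the rewards.* Define

$$H_t=t\rho_t+\sum_{y\in C}(c_y-\rho_t)^+.$$

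Clearly $H_t\ge K_t$ and $H_t\ge t\rho_t$.

Fix $y$ and $\tau$ with $x_{y\tau}>0$. Let $u$ be the first index with $\rho_u<c_y$, if there is one. Then $u$ starts a block. For every $T\ge u$, inequality (B.7) gives

$$\Gamma_y(u,T)\ge\sum_{t=u}^T\omega_t(b_tc_y-\Phi_t\sigma_t)\ge\sum_{t=u}^T\omega_t\bar b_t(c_y-\rho_t)>0.\tag{B.9}$$

By (B.6), this forces $\tau\le u$.

Thus every piece with $c_y>\rho_{t+1}$ lies entirely in the first $t+1$ slots. There are at most $t+1$ such pieces. It follows that

$$H_{t+1}\le(t+1)\rho_{t+1}+\sum_y(c_y-\rho_t)^++(t+1)(\rho_t-\rho_{t+1})=H_t+\rho_t.$$

This completes condition 2 of Lemma 11.

For condition 3, we claim that for every $T$,

$$\sum_{t\le T}\omega_t\bar b_t(c_y-\rho_t)^+\le\Gamma_y(\tau,T),$$

where empty sums are zero. If $u\le T$, this follows from (B.9) and $\Gamma_y(\tau,u-1)\ge0$. Otherwise the left side is zero, and (B.6) suffices.

Multiply by $x_{y\tau}$ and sum over $y$ and $\tau$. Since $\langle g_t,\nu_t-\nu_0\rangle\le\Phi_t$, we obtain

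$$\sum_{t\le T}\omega_t\bar b_t(H_t-t\rho_t)\le\sum_{t\le T}\omega_t\Phi_t(\Phi_t-t\sigma_t).$$

As $\bar b_t\rho_t=\Phi_t\sigma_t$ and $\bar b_t=\Phi_t^2/G_t$, this is condition 3.

Lemma 11, inequality (B.8) and $H_t\ge K_t$ now give (B.5). ∎

*Proof of Lemma 6.* Abbreviate $W_C(\eta\mathbf 1)$ by $W_C$, and let $C(R)$ be the set of all pieces of items in $R$. Fix $z\in R$, and suppose that $C\supseteq C(R\setminus z)$.

The sum $\sum_t\omega_tK_t$ is the maximum of $\sum_tp^tc_{y_t}$ over orderings $(y_t)$ of $C$. Also, for every item $i$,

$$a_i\Delta\sum_{l=0}^{\ell_i/\Delta-1}p^l=\frac{q_i\Delta}{1-p}\ge q_i.\tag{B.10}$$

List the pieces item by item, in an order that attains $h_{R\setminus z}(z)$. By (B.10), this shows that $\sum_t\omega_tK_t\ge p\,h_{R\setminus z}(z)$.

Let $y\notin C$ be a piece of $z$. Placing $y$ in the first slot and applying Lemma 12 gives

$$W_{C\cup\{y\}}\ge p\,W_C(\eta\mathbf 1+v_y)\ge p\,W_C+\zeta\,a_z\Delta\,h_{R\setminus z}(z),\qquad\zeta=\tfrac12(1-\eta)^2p^2.$$

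Add all pieces of $z$ in this way. By (B.10),

$$W_{C(R)}\ge p_zW_{C(R\setminus z)}+\zeta\,q_z\,h_{R\setminus z}(z).$$

This holds for every $z\in R$, so induction with (4.1) gives $W_{C(U)}\ge\zeta V(U)$.

An assignment of $C(U)$ defines a schedule, in which slot $t$ is processed during $[(t-1)\Delta,\,t\Delta]$. This schedule has value at least $\sum_{t=0}^N\omega_tF(\nu_t-\eta\mathbf 1)^2$. The vectors $\nu_t-\eta\mathbf 1$ lie in the fixed box $\prod_i[0,a_i\ell_i]$. Uniform continuity of $F$ on compact sets thus gives $W_{C(U)}\le\mathcal W+o(1)$ as $\eta\to0$. Since $\zeta\to1/2$, the lemma follows. ∎

### B.4 Computing a schedule

*Proof of Lemma 7.* Let $X$ be a schedule and let $t\ge1$. Then $s\mapsto\min(s,1)X(t)/t$ is also a schedule, which shows that $F(\nu(t))^2\le e\,t^2\,\mathcal W$. Times after $1/\epsilon$ therefore contribute $O(\epsilon)\mathcal W$.

Let $L=\lceil\epsilon^{-2}\rceil$, and define $f\in\mathbb R^L_{\ge0}$ by

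$$f_l=\sqrt{e^{-l\epsilon}(1-e^{-\epsilon})}\;F(\nu(l\epsilon)).$$

By monotonicity,

$$e^{-\epsilon}\int_0^{L\epsilon}e^{-t}F(\nu(t))^2\,dt\le\|f\|_2^2\le\int_0^\infty e^{-t}F(\nu(t))^2\,dt.$$

It thus suffices to maximize $\|f\|_2$ approximately. The possible tuples $(X(l\epsilon))_{l\le L}$ form a polytope, and each extends to a schedule by linear interpolation.

Take an $\epsilon$-net of the nonnegative unit vectors in $\mathbb R^L$. Its size depends only on $\epsilon$. For each $u$ in the net, maximize the concave function $\langle u,f\rangle$. This is a second-order cone program of polynomial size, which can be solved to the required accuracy in polynomial time.

For an optimal $f^*$, some $u$ in the net has $\langle u,f^*\rangle\ge(1-\epsilon)\|f^*\|_2$. The solution of largest norm therefore gives a schedule of value $(1-O(\epsilon))\mathcal W$. Rescaling $\epsilon$ finishes the proof. ∎

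## C OMITTED PROOFS FROM SECTION 6

*Proof of Lemma 8.* Normalize $\sum_i\xi_i=1$, and let $\bar d(j)=\sum_k\xi_kd(k,j)$. If the support of $\xi$ has diameter zero, the sensitivities sum to at most $1$. Assume that this is not the case.

For a metric, let $\mu=\min_j\bar d(j)>0$. The triangle inequality gives $d(i,j)\le\bar d(i)+\bar d(j)$ and $\sum_i\xi_i\bar d(i)\le2\mu$. Hence

$$\sum_i\mathrm{sen}_i(\xi)\le\sum_i\xi_i\big(1+\bar d(i)/\mu\big)\le3.$$

For negative type, translate the vectors so that $\sum_i\xi_ix_i=0$, and let $\mu=\sum_i\xi_i\|x_i\|^2>0$. Then $\bar d(j)=\mu+\|x_j\|^2$. By Cauchy–Schwarz,

$$\|x_i-x_j\|^2\le\big(1+\|x_i\|^2/\mu\big)\big(\mu+\|x_j\|^2\big).$$

The sensitivities therefore sum to at most $\sum_i\xi_i(1+\|x_i\|^2/\mu)=2$. ∎

*Proof of Lemma 9.* The user leaves at most once, so $\sum_i(1-p_i)y_i\le1$. Before rounding, we therefore have

$$M(z)=\frac{\sum_iy_i\,r_i\,h_U(i)}{\prod_k\big(1+(1-p_k)y_k\big)}\ge\frac Be.$$

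After rounding, $M(z)=\sum_{i\in H}\xi_ih_U(i)$. ∎

*Proof of Lemma 10.* Let $P=\sum_{i,j\in H}\xi_iq_jd(i,j)$, summed over ordered pairs. Let $Q=\mathcal L_{U\setminus H}(v)$, and set $\xi_i=0$ outside $H$.

Each ordered pair of distinct head items appears in that order in one of the two rankings. By (3.1), it contributes at least $\xi_iq_jd(i,j)$ there. In both rankings, the pairs with one item in the head and one in the tail contribute exactly $Q$. Hence $\mathcal S_+(A)\ge P/2+Q$.

Deleting $H$ from an ordering can only make the other items more likely to be reached. Thus

$$h_U(i)\le\sum_{j\in H}q_jd(i,j)+h_{U\setminus H}(i).$$

For $j\notin H$, Definition 4 gives $\xi_iq_jd(i,j)\le\mathrm{sen}_i(\xi)\,v_j$. Therefore $\xi_ih_{U\setminus H}(i)\le\mathrm{sen}_i(\xi)\,Q$. Summing over $i\in H$ and using $\kappa(d)\ge2$, we obtain

$$\sum_{i\in H}\xi_ih_U(i)\le P+\kappa(d)\,Q\le\kappa(d)\,\mathcal S_+(A).\qquad∎$$
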